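# Team Sizes for Training Sequences

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Inductive inference studies machines that read the graph of a recursive function and converge to a program for it [10]. A class that defeats every single machine may still be learned by a *team*, which succeeds when one of its members does. Larger teams learn more [15], and the least size of a successful team is the reciprocal of the best probability with which one machine can succeed [13]. Team size is therefore a natural measure of the cost of a learning task.

Angluin, Gasarch and Smith [2] considered sets of tuples $\langle f_1,\dots,f_n\rangle$ of related functions. They showed that a function may be learnable only after training, that is, only when programs for other members of the tuple are supplied. They also showed that several functions may be learnable together although no smaller group of them is.

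One set of tuples thus gives rise to many tasks. We may show the graphs of the functions indexed by $G$, supply programs for those indexed by $P\subseteq G$, and demand programs for those indexed by $B\subseteq G$. Write $T^G(B\mid P)$ for the least size of a team that performs this task. This paper asks how these numbers constrain one another. *Which tables of team sizes are possible?*

The answer is algebraic. Take a semigroup with zero and ideals $I_i$, $i\in G$. Put $I_U=\{0\}\cup\bigcup_{i\in U}I_i$, and form the table

$$\nu(B\mid P)=\text{the least } k\ge 1 \text{ such that } (I_B)^k\subseteq I_P .$$

We prove that the tables $T^G$ are exactly the tables $\nu$. The only constraint linking different sets $G$ is that seeing more graphs does no harm (Theorem 6). As a result, one can decide whether given bounds on team sizes imply another such bound.

Three consequences show what the characterization contains.

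1. Suppose that the prerequisites form an acyclic graph, and that $k_i$ machines learn $f_i$ from programs for its prerequisites. The worst-case cost of the whole tuple is exactly $\sum_K\prod_{i\in K}(k_i-1)$, where $K$ ranges over the chains of the prerequisite order. For a complete binary tree of $n$ lessons, each learnable with probability $1/2$, the best probability that can be guaranteed is $3/((n+1)^2+2)$. Taking the lessons one after another guarantees only $2^{-n}$.
2. If every $m$ of the functions can be learned in parallel by $k$ machines, then all $n$ can be learned by $k+(n-m)\lfloor (k-1)/m\rfloor$ machines, and this is optimal. For $k\le m$, no additional machine is needed.
3. Circular prerequisites can lower the cost. If each of three functions can be learned by two machines, and by one machine given programs for the other two, then two machines learn the triple.

The closest earlier work compares teams of different shapes that learn a single function [1,4,14], or asks which unions of classes can be identifiable [3,16]. Kinber, Smith, Velauthapillai and Wiehagen [12] combine teams with the finite learning of $a$ out of $b$ functions drawn from one class. Case, Jain, Ott, Sharma and Stephan [7] study whether the benefit of seeing related functions is robust. To our knowledge, the relations among the team sizes of different tasks on one set of tuples have not been determined before.

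Several of our tools are borrowed. An upper bound on a program suffices for learning, by the amalgamation method of Freivalds and Wiehagen [9]. A supplied program is used as such a bound in [2, Section V]. Hoyrup and Rojas [11] developed the principle that this bound is all a program adds to a graph; see also [6]. Counting the members of a team that converge goes back to Pitt and Smith [13,14].

## II. Definitions and Conventions

Let $\varphi_0,\varphi_1,\dots$ be an acceptable programming system. Put $V=\{1,\dots,n\}$, and let $S$ be a set of $n$-tuples of recursive functions. The maximum of the empty set is $0$.

**Definition:** A *window* is a nonempty set $G\subseteq V$. Let $B,P\subseteq G$. A machine for the task $(G,P,B)$ receives a *preamble* $(e_i)_{i\in P}$ and the first $y$ values of each $f_i$, $i\in G$. It outputs a tuple of programs indexed by $B$. It *succeeds* if, as $y$ grows, its outputs converge to programs for $(f_i)_{i\in B}$.

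**Definition:** $T_S^G(B\mid P)$ is the least $k\ge1$ for which there are $k$ machines with the following property: for every tuple in $S$ and every preamble with $\varphi_{e_i}=f_i$ for all $i\in P$, some machine succeeds. If there is no such $k$, the value is $\infty$. We abbreviate $T_S^A(A\mid\emptyset)$ to $T_S(A)$.

All members of a team receive the same preamble, and the successful member may depend on it. The sequence machines of [2] perform the tasks $(P\cup\{i\},P,\{i\})$. The parallel machines of [2] perform the tasks $(A,\emptyset,A)$. As usual, we assume that machines are total; a machine whose computation is unfinished repeats its previous conjecture.

Pitt [13] proved that, for $1/(k+1)<p\le 1/k$, a class of recursive functions is identifiable with probability $p$ iff it is identifiable by a team of $k$. When $G=P\cup B$, our task amounts to identifying one function, which carries the preamble at argument $0$ and interleaves the $f_i$, $i\in B$, elsewhere. In that case the best success probability is therefore $1/T_S^G(B\mid P)$.

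**Definition:** A *guarantee* on $G$ is an expression $P\to_k B$ with $B,P\subseteq G$ and $1\le k<\infty$. The set $S$ *satisfies* it in the window $G$ if $T_S^G(B\mid P)\le k$.

The following finite objects connect teams with semigroups.

**Definition:** A *schedule* of length $N$ on $G$ assigns a set $X(s,t)\subseteq G$ to each pair $0\le s\le t\le N$, in such a way that

$$X(t,t)=\emptyset,\qquad X(s,t)\subseteq X(s',t')\quad\text{whenever } s'\le s\le t\le t'.$$

The schedule *violates* $P\to_kB$ if there are $t_0<\dots<t_k$ with

$$X(t_{r-1},t_r)\cap B\ne\emptyset\quad(1\le r\le k),\qquad X(t_0,t_k)\cap P=\emptyset .$$

Otherwise it *obeys* $P\to_kB$. A schedule of length exactly $k$ that violates $P\to_kB$ is a *counterexample* to it.

Informally, $i\in X(s,t)$ says that the programs available at time $s$ are no longer adequate for $f_i$ at time $t$. In a violation, the answer becomes obsolete $k$ times while the preamble remains good.

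**Example:** Sets $Y_1,\dots,Y_N\subseteq G$ *generate* the schedule $X(s,t)=Y_{s+1}\cup\dots\cup Y_t$.

**Definition:** A set $\Gamma$ of guarantees on $G$ *entails* a guarantee $\gamma$ if every schedule on $G$ that obeys all of $\Gamma$ obeys $\gamma$.

Deleting time points from a schedule preserves obedience. Hence $\Gamma$ fails to entail $\gamma$ iff some counterexample to $\gamma$ obeys $\Gamma$. Also, $P\to_kB$ entails $P\to_{k+1}B$. So $\Gamma$ can always be replaced by a finite subset, by keeping the least $k$ for each pair $P,B$.

## III. Teams for Pairs of Functions

We begin with some standard facts and a simple case of the method. Fix a window $G$. Let $F$ be the join of the $f_i$, $i\in G$, and let $F'$ be its Turing jump. Let $\mu_i$ be the least program for $f_i$. The oracle algorithms below do not depend on the tuple.

**LEMMA 1.**

(a) With oracle $F'$ one can compute, from $i\in G$ and $b$, a program $\mathrm{am}_i(b)$ that computes $f_i$ whenever $b\ge\mu_i$.

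(b) With oracle $F'$ one can search for the limit of a given machine on a given preamble. The search halts iff the machine converges.

(c) Suppose that an algorithm with oracle $F'$ reads a preamble and prints a list of tuples. For each $r$ there is a machine that converges to the $r$th tuple whenever that tuple exists.

*Proof:* For (a), use the oracle to discard each $e\le b$ such that $\varphi_e(x)$ halts with a value other than $f_i(x)$ for some $x$. The program $\mathrm{am}_i(b)$ dovetails the remaining programs and returns the first value found.

For (b), search for a length after which the machine never changes its output.

For (c), on data of length $y$ simulate the algorithm for $y$ steps. Answer each halting question by running the computation in question for $y$ steps on the available data. Output the $r$th tuple if it appears, and a default tuple otherwise. Every finite part of the true computation is eventually simulated correctly. ☒

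So a team of $N$ machines exists whenever an oracle algorithm prints at most $N$ tuples, one of them correct.

**THEOREM 2.** If $T_S(\{1\})\le a$ and $T_S(\{2\})\le b$, then $T_S(\{1,2\})\le a+b-1$.

*Proof:* Use Lemma 1(b) to enumerate the limits of the $a+b$ given machines. Wait until each team has produced a limit. Then, and after each further limit, print $\langle\mathrm{am}_1(c),\mathrm{am}_2(c)\rangle$, where $c$ is the largest limit found so far. At most $a+b-1$ pairs are printed, and the last one is correct. ☒

With training, a team may converge anew on every preamble that we try. Moreover, the preambles may depend on one another in a circle. The next section handles both difficulties.

## IV. Combining Teams

**THEOREM 3.** If $S$ satisfies every member of $\Gamma$ in the window $G$, and $\Gamma$ entails $P\to_NB$, then $S$ satisfies $P\to_NB$ in the window $G$.

*Proof:* We may assume that $\Gamma$ is a finite list $P_j\to_{k_j}B_j$. Fix a team of size $k_j$ for each $j$. Consider a tuple in $S$. For a vector $m\in\mathbb N^G$, write $m(U)=\max_{i\in U}m_i$.

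Give team $j$ the preamble $(\mathrm{am}_i(b))_{i\in P_j}$. For each member that converges, put the largest program in its limit into a set $W_j(b)$. These sets are uniformly enumerable with oracle $F'$, and

$$|W_j(b)|\le k_j\quad\text{for every } b, \tag{1}$$

$$W_j(b)\text{ has an element}\ge\mu(B_j)\quad\text{whenever } b\ge\mu(P_j). \tag{2}$$

Let $L=|G|(N+1)+1$. A *certificate* consists of a vector $m\in\mathbb N^G$ and numbers $h_0<h_1<\dots<h_L$, with $m(G)\le h_0$, such that

$$W_j(b)\cap[\,m(B_j),\,h_{q+1}]\ne\emptyset\quad\text{for all } j,\ \text{all } q<L,\ \text{and all } b\in[\,m(P_j),\,h_q]. \tag{3}$$

Condition (3) involves finitely many enumerable events, so the certificates can be enumerated with oracle $F'$. For any $h_0\ge\mu(G)$ there is a certificate with vector $\mu$ that starts at $h_0$. Indeed, by (2) we can choose $h_1,\dots,h_L$ successively, each large enough.

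Let $p$ be the largest program in the given preamble for $P$, so that $\mu(P)\le p$. Our oracle algorithm works in rounds $t=0,1,2,\dots$. In round $t$ it searches for a certificate $(m^t;h^t_0,\dots,h^t_L)$ with $m^t(P)\le p$ and

$$h^0_0\ge p\quad\text{if } t=0,\qquad\qquad m^t(B)>c_{t-1}\quad\text{if } t>0 .$$

On finding one, it sets $c_t=h^t_L$ and prints $(\mathrm{am}_i(c_t))_{i\in B}$.

Round $0$ ends, because $\mu$ has a suitable certificate. For the same reason, round $t+1$ ends if $c_t<\mu(B)$. So if there is a last round that ends, it prints a correct tuple. By Lemma 1(c), it suffices to show that round $N$ never ends.

Suppose that rounds $0,\dots,N$ all end. The vectors $m^0,\dots,m^N$ have at most $L-1$ entries altogether. Hence, for each $t$, one of the $L$ intervals $(h^t_q,h^t_{q+1}]$ contains no entry of any of these vectors. Call this interval $(u_t,v_t]$. Then

$$m^t(G)\le u_t<v_t\le c_t,\qquad\text{and}\qquad c_{t-1}<m^t(B)\le u_t\quad(t>0).$$

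Define

$$X(s,t)=\{\,i\in G\mid m^r_i>u_s\text{ for some } r\le t\,\}.$$

The inequalities above show that $X$ is a schedule and that each $X(t-1,t)$ meets $B$. Since $m^r(P)\le p\le u_0$ for all $r$, the set $X(0,N)$ misses $P$. Thus $X$ violates $P\to_NB$. By entailment it violates some $P_j\to_{k_j}B_j$, say at $t_0<\dots<t_k$, where $k=k_j$.

Put $b=u_{t_0}$. Since $X(t_0,t_k)$ misses $P_j$, we have $m^r(P_j)\le b\le u_r$ for $t_0\le r\le t_k$. By (3), for each such $r$ there is $w_r\in W_j(b)$ with

$$m^r(B_j)\le w_r\le v_r .$$

Now let $1\le a\le k$. Since $X(t_{a-1},t_a)$ meets $B_j$, some $r\le t_a$ has $m^r(B_j)>u_{t_{a-1}}$. This forces $r>t_{a-1}$. No entry lies in $(u_{t_{a-1}},v_{t_{a-1}}]$, so in fact $m^r(B_j)>v_{t_{a-1}}$. Therefore $w_r\in(v_{t_{a-1}},v_{t_a}]$.

So $W_j(b)$ meets $k$ disjoint intervals above $v_{t_0}$. It also contains $w_{t_0}\le v_{t_0}$. This gives $k+1$ elements, contrary to (1). ☒

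## V. Defeating Teams

We now turn counterexamples into tuples of functions. Each tuple must defeat one team while preserving every guarantee that the counterexample obeys.

**THEOREM 4.** Let $\mathcal X$ be any collection of triples $(G,\gamma,X)$, where $G$ is a window, $\gamma$ is a guarantee on $G$, and $X$ is a counterexample to $\gamma$ on $G$. There is a set $S$ of $n$-tuples of recursive functions such that:

(i) for each $(G,\gamma,X)\in\mathcal X$, the set $S$ does not satisfy $\gamma$ in the window $G$;

(ii) $S$ satisfies a guarantee $\gamma'$ in a window $H$, provided that $X$ obeys $\gamma'$ for every $(G,\gamma,X)\in\mathcal X$ with $H\subseteq G$.

*Proof:* Fix $(G,\gamma,X)\in\mathcal X$, where $\gamma$ is $P\to_NB$, and fix machines $M_1,\dots,M_N$ for the task $(G,P,B)$. We build one tuple on which this team fails. The set $S$ consists of the tuples built for all such choices.

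We may assume that on data of length $y\ge1$ the machines output only programs less than $y$. Replacing larger programs by $0$ does not spoil any success. Let $z$ be a code for $G$, $\gamma$, $X$ and the machines. Throughout the construction, each entry of their preamble is a fixed program, computed from $z$, for the function with values $z,0,0,\dots$.

For $i\in G$, let $\ell_i(t)$ be the least $s\le t$ with $i\notin X(s,t)$. Then $\ell_i$ is nondecreasing, and

$$i\notin X(s,t)\iff \ell_i(t)\le s\qquad(s\le t). \tag{4}$$

Because $X$ is a counterexample, $\ell_i$ is identically $0$ for $i\in P$, and for every $t\ge1$ some $i\in B$ has $\ell_i(t)=t$.

For $1\le t\le N$, *column* $t$ is the set of positive integers congruent to $t$ modulo $N$. We maintain provisional functions $g_i$, $i\in G$, and markers $d_0\le d_1\le\dots\le d_N$. Initially each $g_i$ has the values $z,0,0,\dots$, and $d_1=\dots=d_N=1$. The marker $d_0$ is always $0$. Stage $y=2,3,\dots$ has two steps.

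> *Step 1.* Call a machine *quiet since* $d$ if it gives the same output on the initial segments of the current $(g_i)_{i\in G}$ of all lengths from $d$ to $y$. Look for the least $t\in\{1,\dots,N\}$ such that fewer than $t$ machines are quiet since $d_t$. If there is one, move all of $d_t,\dots,d_N$ to $y$.
>
> *Step 2.* Consider in turn each triple $(i,t,e)$ with $i\in G$, $1\le t\le N$ and $e<d_{\ell_i(t)}$ that has not yet been *served*. Look for the least $x$ in column $t$ such that $d_t\le x\le y$, $g_i(x)=0$, and $\varphi_e(x)$ halts within $y$ steps. If there is one, set $g_i(x)=\varphi_e(x)+1$ and declare the triple served.

The construction is effective in $z$. Each value changes at most once, so $g_i$ has a pointwise limit $f_i$. For $i\in P$ no triple is ever considered, so the preamble is correct.

Let $t^*$ be the largest $t$ such that $d_t$ moves only finitely often. The markers $d_0,\dots,d_{t^*}$ reach final positions $D_0\le\dots\le D_{t^*}$, and the other markers tend to infinity. Each column $t\le t^*$ is changed only finitely often, since only triples with $e<D_{\ell_i(t)}$ can act on it.

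*Claim 1.* If $t\le t^*$ and $\varphi_e=f_i$, then $e\ge D_{\ell_i(t)}$.

This is trivial for $t=0$. Suppose that $t\ge1$ and $e<D_{\ell_i(t)}$. Choose $x\ge D_t$ in column $t$ with $f_i(x)=0$. At all large stages, $x$ meets the conditions of Step 2 for $(i,t,e)$. So this triple is eventually served, which makes $f_i\ne\varphi_e$.

*Claim 2.* There is an algorithm with oracle $\emptyset'$ that, given $z$, $i\in G$ and $s\le t^*$, returns a program $E_i(s)$. This program computes $f_i$ if $i\notin X(s,t^*)$.

Search for a stage after which $d_s$ never moves, and so find $D_s$. If $\ell_i(t)\le s$, then $(i,t,e)$ can be served only when $e<D_s$. Ask the oracle which of these finitely many triples are served, and run the construction until they have been. This yields a finite table of all the nonzero values of $f_i$ in the columns $t$ with $\ell_i(t)\le s$.

The program $E_i(s)$ returns $z$ at $0$ and uses the table on those columns. At an argument $x$ in any other column $t$, it runs the construction until $d_t>x$. It then returns $g_i(x)$, which can no longer change. If $i\notin X(s,t^*)$, then $\ell_i(t^*)\le s$ by (4). Each of the other columns then has $t>t^*$, so the wait ends. This proves the claim.

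Taking $s=t^*$ shows that every $f_i$ is recursive.

*Claim 3.* None of $M_1,\dots,M_N$ succeeds.

We first show that at most $t^*$ of the machines converge. We may suppose that $t^*<N$. Consider a stage $y$ at which $d_{t^*+1}$ moves, after the markers and columns with index at most $t^*$ have settled. In Step 1 of this stage, $t^*+1$ is the least index found. All subsequent changes are at arguments $x\ge y$, so this step reads true initial segments of the $f_i$. Hence at most $t^*$ machines have constant output, on the true data, from the old position of $d_{t^*+1}$ to $y$. These old positions tend to infinity, so at most $t^*$ machines converge.

If $t^*=0$ we are done. Otherwise, at every large stage at least $t^*$ machines are quiet since $D_{t^*}$. Any fixed initial segment of the $g_i$ is eventually correct. So for each $y\ge D_{t^*}$, at least $t^*$ machines have constant output on the true data from length $D_{t^*}$ to length $y$. These finite sets of machines decrease with $y$. Thus at least $t^*$ machines never change their output after length $D_{t^*}$.

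These must be all the machines that converge, and the programs in their limits are less than $D_{t^*}$. Choose $i\in B$ with $\ell_i(t^*)=t^*$. By Claim 1, none of those programs computes $f_i$. This proves the claim.

We complete the tuple as follows. For $i\notin G$, let $f_i(0)=z$, and let all other values of $f_i$ equal one code for a list of programs for $(f_j)_{j\in G}$. These functions are invisible in the window $G$, so Claim 3 gives (i).

For (ii), let $\gamma'$ be $P'\to_kB'$. We describe a team with members $0,\dots,k-1$. Each member reads $z$ from a visible function and recovers $G$ and $X$. If $H\not\subseteq G$, it reads $f_i(1)$ for some $i\in H\setminus G$. From this value and $z$ it obtains programs for the whole tuple.

Suppose that $H\subseteq G$, so that $X$ obeys $\gamma'$. Let $p$ be the largest program in the preamble. With oracle $\emptyset'$, find the largest $t_0$ such that the marker $d_{t_0}$ never exceeds $p$. Then $t_0\le t^*$. For $i\in P'$, Claim 1 gives $D_{\ell_i(t^*)}\le p$, and hence $\ell_i(t^*)\le t_0$. By (4),

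$$X(t_0,t^*)\cap P'=\emptyset. \tag{5}$$

For as long as possible, let $t_{r+1}$ be the least $t>t_r$ such that $X(t_r,t)$ meets $B'$. By Lemma 1(c), member $r$ can be made to converge to $(E_i(t_r))_{i\in B'}$ whenever $t_r$ exists and $t_r\le t^*$.

Take the largest $r$ with $t_r\le t^*$. If $r\ge k$, then by (5) the points $t_0,\dots,t_k$ witness a violation of $\gamma'$. So $r<k$. By the choice of $r$, the set $X(t_r,t^*)$ misses $B'$. Claim 2 now shows that member $r$ succeeds. ☒

## VI. A Comparison of Teams and Ideals

An *ideal* of a semigroup $\Sigma$ with zero is a set $I\ni0$ with $\Sigma I\cup I\Sigma\subseteq I$. We write $I^k$ for the set of products of $k$ elements of $I$.

**Definition:** A *table* on $G$ assigns a value $\tau(B\mid P)\in\{1,2,\dots,\infty\}$ to each pair $B,P\subseteq G$. It is a *nilpotency table* if there are a semigroup with zero and ideals $I_i$, $i\in G$, such that

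$$\tau(B\mid P)=\inf\{\,k\ge1\mid (I_B)^k\subseteq I_P\,\},\qquad\text{where } I_U=\{0\}\cup\bigcup_{i\in U}I_i .$$

Let $\Gamma(\tau)$ be the set of guarantees $P\to_kB$ with $k\ge\tau(B\mid P)$.

**LEMMA 5.** A table $\tau$ is a nilpotency table iff $\Gamma(\tau)$ contains every guarantee that it entails.

*Proof:* Suppose that $\tau$ comes from ideals $I_i$, and let $1\le N<\tau(B\mid P)$. Choose $a_1,\dots,a_N\in I_B$ whose product is outside $I_P$. In particular, no product of consecutive factors is $0$. For $s<t$ put

$$X(s,t)=\{\,i\in G\mid a_{s+1}\cdots a_t\in I_i\,\}.$$

This defines a schedule, because the $I_i$ are ideals, and it is a counterexample to $P\to_NB$. If it violates $P'\to_kB'$ at $t_0<\dots<t_k$, then $a_{t_0+1}\cdots a_{t_k}$ belongs to $(I_{B'})^k\setminus I_{P'}$, so $k<\tau(B'\mid P')$. Thus $X$ obeys $\Gamma(\tau)$, and $P\to_NB$ is not entailed.

Conversely, let $\Sigma$ consist of $0$ and all triples $(X,s,t)$, where $X$ is a schedule obeying $\Gamma(\tau)$ and $s<t$ are time points of $X$. Put $(X,s,t)(X,t,u)=(X,s,u)$, and let all other products be $0$. This multiplication is associative, and

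$$I_i=\{0\}\cup\{\,(X,s,t)\mid i\in X(s,t)\,\}$$

is an ideal. We have $(I_B)^k\not\subseteq I_P$ exactly when some schedule obeying $\Gamma(\tau)$ violates $P\to_kB$. If $\Gamma(\tau)$ contains everything it entails, this happens exactly when $k<\tau(B\mid P)$. ☒

We can now prove the main result.

**THEOREM 6.** Let a table $\tau^G$ be given on each window $G\subseteq V$. There is a set $S$ of $n$-tuples of recursive functions with $T_S^G=\tau^G$ for all $G$ iff

(a) each $\tau^G$ is a nilpotency table, and

(b) $\tau^G(B\mid P)\le\tau^H(B\mid P)$ whenever $B,P\subseteq H\subseteq G$.

*Proof:* The tables of any $S$ have property (a) by Theorem 3 and Lemma 5. They have property (b) because a machine may ignore a graph.

Conversely, assume (a) and (b). For every $G$ and every guarantee $\gamma$ on $G$ outside $\Gamma(\tau^G)$, Lemma 5 provides a counterexample $X$ to $\gamma$ that obeys $\Gamma(\tau^G)$. Apply Theorem 4 to the collection of these triples $(G,\gamma,X)$. Part (i) gives $T_S^G\ge\tau^G$. By (b), $\Gamma(\tau^H)\subseteq\Gamma(\tau^G)$ whenever $H\subseteq G$. So part (ii) gives $T_S^H\le\tau^H$. ☒

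The case $n=1$ is the team hierarchy of [15]. The theorem on projections in [2, Theorem 7] is a case that uses only the values $1$ and $\infty$. To obtain it, take the zero semigroup when $|G|\ge m$. When $|G|<m$, take the subsets of $G$ under union, with a zero adjoined, and let $I_i$ consist of the zero and the sets containing $i$.

**COROLLARY 7.** Let finitely many guarantees be given as hypotheses, each with its own window. Every $S$ that satisfies them satisfies $\gamma$ in the window $G$ iff the hypotheses whose windows are contained in $G$ entail $\gamma$. This relation is decidable. It is also decidable whether given tables $\tau^G$ are the tables of some $S$.

*Proof:* If those hypotheses entail $\gamma$, enlarge their windows to $G$ and use Theorem 3. If they do not, apply Theorem 4 to a single counterexample that obeys them. Entailment is decidable because $\gamma$ has only finitely many counterexamples.

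For the last assertion we must test the condition of Lemma 5. The finite entries of a table $\tau$ require finitely many entailment tests. For an entry $\tau(B\mid P)=\infty$, we must decide whether $\Gamma(\tau)$ entails $P\to_NB$ for some $N$. As with functional dependencies [5], let $C$ be the least superset of $P$ such that $P'\subseteq C$ and $\tau(B'\mid P')<\infty$ imply $B'\subseteq C$.

If $B\not\subseteq C$, the schedules with $X(s,t)=G\setminus C$ for all $s<t$ obey $\Gamma(\tau)$ and give counterexamples for every $N$. If $B\subseteq C$, some $P\to_NB$ is entailed, by repeated use of two rules. First, $P'\to_kB'$ entails $U\to_kU\cup B'$ when $P'\subseteq U$. Second, $U\to_aU'$ and $U'\to_bU''$ entail $U\to_{ab}U''$, as one sees by dividing $ab$ consecutive intervals into $a$ groups of $b$. ☒

In the next two sections we seek the *optimal bound* on $T_S(V)$, meaning its supremum over all $S$ that satisfy given hypotheses. Call a schedule on $V$ *full* if every $X(t-1,t)$ is nonempty. By Corollary 7, the optimal bound is one more than the supremum of the lengths of the full schedules that obey the hypotheses.

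## VII. Acyclic Prerequisites

Let an acyclic directed graph on $V$ be given, and let $P_i$ be the set of immediate predecessors of $i$. Write $j\prec i$ if there is a path of positive length from $j$ to $i$. A *chain* is a subset of $V$, possibly empty, that is linearly ordered by $\prec$. Dependency graphs of this kind were proposed for study in [2, Section VIII].

**THEOREM 8.** Under the hypotheses $T_S^{P_i\cup\{i\}}(\{i\}\mid P_i)\le k_i$, for $i\in V$, the optimal bound on $T_S(V)$ is

$$C=\sum_{K\text{ a chain}}\ \prod_{i\in K}(k_i-1).$$

*Proof:* Let $J_i$ be the contribution of the chains whose greatest element is $i$. Then

$$J_i=(k_i-1)\Bigl(1+\sum_{j\prec i}J_j\Bigr),\qquad C=1+\sum_iJ_i .$$

Call a word over $V$ *admissible* if, for each $i$, every block of consecutive letters with no letter $\prec i$ has at most $k_i-1$ copies of $i$. By induction along $\prec$, an admissible word has at most $J_i$ copies of $i$.

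All these bounds can be attained at once. Treat the letters in an order extending $\prec$. When treating $i$, insert $k_i-1$ copies of it at the front of the word and after each letter $\prec i$. Later insertions do not affect the condition for $i$. So the longest admissible word has length $C-1$. It remains to pass between admissible words and full schedules.

Given an admissible word $w_1\cdots w_N$, let $X$ be generated by the sets $Y_t=\{i\mid w_t\preceq i\}$. This schedule is full. If $X(s,t)$ misses $P_i$, then the block $w_{s+1}\cdots w_t$ has no letter $\prec i$. Within that block, $i\in Y_r$ only when $w_r=i$, which happens at most $k_i-1$ times. Hence $X$ obeys $P_i\to_{k_i}\{i\}$.

Conversely, let $X$ be a full schedule of length $N$ that obeys the hypotheses. Define $w_1,\dots,w_N$ successively. Let $\rho_i(t)$ be the largest $r<t$ with $w_r\preceq i$, or $0$ if there is none. Let $w_t$ be a $\prec$-minimal element of

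$$\{\,i\mid i\in X(\rho_i(t),t)\,\}.$$

This set is nonempty, since it contains $X(t-1,t)$.

Suppose that the word is not admissible. Then some maximal block with no letter $\prec i$ contains at least $k=k_i$ copies of $i$. Let the block begin at position $t_0+1$, and let $t_1<\dots<t_k$ be the positions of its first $k$ copies of $i$. Then $\rho_i(t_r)=t_{r-1}$, so $i\in X(t_{r-1},t_r)$ for $1\le r\le k$.

For $j\in P_i$ we have $\rho_j(t_k)\le t_0$. The minimality of $w_{t_k}=i$ gives $j\notin X(\rho_j(t_k),t_k)$, and hence $j\notin X(t_0,t_k)$. So $X$ violates $P_i\to_{k_i}\{i\}$, a contradiction. ☒

When every $k_i$ is $2$, the optimal bound is the number of chains. This is $2^n$ for a linear training sequence and $n+1$ when there are no prerequisites. For a complete binary tree with $n=2^h-1$ vertices, directed towards or away from the root, it is $1+\sum_{d<h}4^d=((n+1)^2+2)/3$.

## VIII. Parallel Learning and Circular Prerequisites

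**THEOREM 9.** Let $\mathcal A$ be a family of windows. Under the hypotheses $T_S(A)\le k_A$, for $A\in\mathcal A$, the optimal bound on $T_S(V)$ is

$$1+\sup\Bigl\{\sum_{i\in V}x_i\ \Bigm|\ x\in\mathbb N^V,\ \ \sum_{i\in A}x_i\le k_A-1\text{ for all }A\in\mathcal A\Bigr\}.$$

If $\mathcal A$ consists of all $m$-element subsets of $V$ and every $k_A$ is $k$, this equals $k+(n-m)\lfloor (k-1)/m\rfloor$.

*Proof:* Given a full schedule that obeys the hypotheses, choose one element from each $X(t-1,t)$. Let $x_i$ be the number of times $i$ is chosen. Then $\sum_{i\in A}x_i<k_A$, since otherwise the schedule violates $\emptyset\to_{k_A}A$. Conversely, given a feasible $x$, a list with $x_i$ copies of each $\{i\}$ generates a full schedule that obeys the hypotheses.

In the special case, the $m$ largest entries of $x$ sum to at most $k-1$. So each other entry is at most $q=\lfloor(k-1)/m\rfloor$. Equality is attained by taking $k-1-mq$ entries equal to $q+1$ and the rest equal to $q$. ☒

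With Pitt's theorem, this gives an exact trade-off between success probability and the number of functions learned in parallel. A trade-off of this kind was anticipated in [2, Section VIII].

Theorem 9 also shows that $T_S-1$ obeys the analogue of Shearer's entropy inequality [8]. If the windows $A_1,\dots,A_r$ cover each element of $V$ at least $c\ge1$ times, then adding the constraints gives

$$c\,\bigl(T_S(V)-1\bigr)\le\sum_{j=1}^r\bigl(T_S(A_j)-1\bigr).$$

If $\mathcal A$ is the edge set of a graph without isolated vertices and every $k_A$ is $2$, the optimal bound is one more than the independence number. So computing optimal bounds is NP-hard.

Our last application has circular prerequisites. As in threshold secret sharing, programs for any $r$ of the functions make the others learnable.

**THEOREM 10.** Let $1\le r\le n$. Suppose that $T_S(\{i\})\le k$ for every $i$, and that $T_S^V(V\mid P)=1$ whenever $|P|=r$. The optimal bound on $T_S(V)$ is

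$$1+\left\lfloor\frac{n(k-1)}{n-r+1}\right\rfloor .$$

*Proof:* Let $X$ be a full schedule of length $N$ that obeys the hypotheses. Each $X(t-1,t)$ meets every $r$-element set, so it has at least $n-r+1$ elements. Each $i$ belongs to at most $k-1$ of these sets. Hence $N(n-r+1)\le n(k-1)$.

Conversely, suppose that this inequality holds. Write the list $1,\dots,n$ a total of $k-1$ times, and cut $N$ successive blocks of length $n-r+1$ from it. These blocks generate a full schedule that obeys the hypotheses. ☒

For $n=3$ and $r=k=2$ the bound is $2$. This case also shows that the unions in Theorem 6 cannot be replaced by sums of ideals in a ring. In the exterior algebra on $x$ and $y$, each of the ideals $(x)$, $(y)$ and $(x+y)$ has square zero and lies in the sum of the other two. Yet the square of their sum contains $xy\ne0$.

## IX. Open Problems

The teams of [2, Section V] may give different members different parts of the preamble. Is there a characterization like Theorem 6 that includes guarantees about such teams?

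Theorem 3 rests on amalgamating exact programs. We do not know which tables occur when preambles and answers may have finitely many anomalies.

Theorem 8 gives a formula for acyclic prerequisites, while optimal bounds in general are computable and NP-hard. Their exact complexity remains open.

## X. Conclusions

We have determined all relations among the team sizes of the sequential and parallel learning tasks on one set of tuples. Within a window, they are the relations among the nilpotency indices of ideals in a semigroup. Between windows there is only monotonicity. Every valid implication is witnessed by the one simulation of Theorem 3, and every invalid one is refuted by a finite schedule.
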